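# Sharp error bounds for hypothesis testing near singularities and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singularity or boundary of a null hypothesis, Mitchell, Allman and Rhodes proposed approximating the likelihood ratio statistic by a difference of squared distances from a normal vector to the rescaled hypotheses. They showed that the two have the same limit at a fixed parameter. We bound the error at every sample size, for arbitrary nested hypotheses in a regular exponential family of any dimension, with an absolute constant. For a multinomial with $k+1$ cells and smallest expected count $m$, the error at critical values $t\ge1$ is at most $Ck\sqrt{\log(ek)/m}$. A semialgebraic example attains this order, logarithm included. With equally likely cells, the sample size at which the approximation becomes valid for all hypotheses at once therefore has order $k^3\log k$.

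## 1. Introduction

A likelihood ratio test needs a reference distribution. At a smooth point of the null model a $\chi^2$ serves, and at a singularity or boundary the limit can be read from tangent cones, as Drton [9] explains. When the true parameter is close to such a point, neither limit need be accurate.

Mitchell, Allman and Rhodes [15] suggested keeping the normal approximation to the data while leaving the geometry of the hypotheses intact. Their Theorem 3.1 states that the resulting random variable $W$ has the same limit as the statistic, for a fixed model and a fixed parameter at which the rescaled hypotheses converge. As they point out, this gives no measure of accuracy. The tangent cone approximation has that same limit, so their evidence for preferring $W$ comes from simulations of two trinomial models.

Here we determine how accurate $W$ is. In an exponential family, its error can be bounded without any reference to the hypotheses. They need not be smooth, convex or semialgebraic, they need not have tangent cones, and they may change with the sample size. The bound involves only the dimension of the family and an effective sample size, which for multinomial data is the smallest expected cell count. For multinomials we also prove a matching lower bound.

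Section 2 sets up the problem, reviews earlier work and gives examples. Section 3 contains the main theorem. Section 4 sharpens it for multinomial models and shows that the result is optimal, and Section 5 treats the two phylogenomic models of [15]. Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2. Definitions and examples

Consider a minimal exponential family with densities $\exp(\langle\beta,T(x)\rangle-\Psi(\beta))$, whose natural parameter space $\{\Psi<\infty\}\subseteq\mathbb R^k$ is open. Let $\theta\in\Theta$ be either the natural parameter $\beta$ or the mean parameter $\nabla\Psi(\beta)$. Fix arbitrary sets $\Theta_0\subseteq\widetilde\Theta\subseteq\Theta$ and a true parameter $\theta_0\in\Theta_0$. For $n$ independent observations with log-likelihood $\ell_n$, the *likelihood ratio statistic* is
$$\Lambda_n=2\Big(\sup_{\widetilde\Theta}\ell_n-\sup_{\Theta_0}\ell_n\Big).$$
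With $\mathcal I$ the Fisher information of one observation at $\theta_0$, put
$$A=\sqrt n\,\mathcal I^{1/2}(\Theta_0-\theta_0),\qquad B=\sqrt n\,\mathcal I^{1/2}(\widetilde\Theta-\theta_0).$$
After a translation, the approximation of [15] is
$$W=\operatorname{dist}(Z,A)^2-\operatorname{dist}(Z,B)^2,\qquad Z\sim\mathcal N(0,I_k).$$

Let $X=\operatorname{Cov}(T)^{-1/2}(T-\mathbb ET)$ be the standardized score of one observation. Write $X_1,\dots,X_n$ for its sample values, $S_N=n^{-1/2}\sum_{i\le N}X_i$, and $S=S_n$. Choose $L>0$ such that
$$\mathbb E\big[\langle u,X\rangle^2e^{|X|/L}\big]\le e|u|^2\qquad\text{for all }u\in\mathbb R^k.\tag{1}$$
Such an $L$ exists by dominated convergence, and any almost sure bound on $|X|$ will do. The *effective sample size* is
$$m=n/L^2,\qquad\text{and we write }\varepsilon=m^{-1/2}.$$
From $x\le e^{x-1}$ and Jensen's inequality,
$$\mathbb E|X|\langle u,X\rangle^2\le L|u|^2,\qquad k^{3/2}\le\mathbb E|X|^3\le kL,\qquad L\ge\sqrt k.\tag{2}$$
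The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $d_{TV}$ is total variation distance.

The classical limits of $\Lambda_n$ are due to Wilks [20] and Chernoff [5]. Beyond [9] and [15], Concordet [8] recently found limits along sequences approaching a singularity for semidefinite rank constraints. These results concern a fixed dimension and give no rates.

Quantitative results mostly concern regular hypotheses. Anastasiou and Reinert [1] bound the distance to a $\chi^2$ for smooth test functions. Portnoy [18] treats a simple null in exponential families with $k^{3/2}/n\to0$. Sharp growth conditions are known for several normal theory tests [12] and for logistic regression [4, 16]. Han, Sen and Shen [11] allow convex constraints in growing dimension, but in the normal location model, where $\Lambda_n$ and $W$ have the same law. Berry–Esseen theorems for convex sets, such as [19], do not settle our problem, since acceptance regions near a singularity are generally not convex.

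**Example 2.1** (Multinomial models). Let $\Theta$ be the open simplex of distributions on $k+1$ cells, and $\theta_0=(p_1,\dots,p_{k+1})$. When cell $j$ is observed, $|X|^2=1/p_j-1$. We may thus take $m=n\min_jp_j$, the smallest expected count.

**Example 2.2** (Models T1 and T3). Under the multispecies coalescent on a given rooted tree with three species, the three gene tree topologies have probabilities $(1-\frac23\phi,\frac13\phi,\frac13\phi)$, with $0<\phi\le1$. This segment is model T1 of [15], and the union of its three images under permutations of the cells is model T3. The center of the simplex is a boundary of T1 and a singularity of T3. Here $k=2$, and $m=n\phi_0/3$ at the true value $\phi_0$.

**Example 2.3** (Covariance models). Factor analysis and other covariance structures are subsets of the family of centered normal laws on $\mathbb R^d$, for which $k=d(d+1)/2$. Up to an isometry, $X=(gg^T-I)/\sqrt2$ with $g$ standard normal. Then $|X|\le|g|^2+\sqrt d$ and $\mathbb E\langle u,X\rangle^4\le C|u|^4$. Applying the Cauchy–Schwarz inequality to $\mathbb E\langle u,X\rangle^2(e^{|X|/L}-1)$ gives (1) with $L=Cd$, at every positive definite covariance matrix.

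## 3. Accuracy of the approximate distribution

Two things separate $\Lambda_n$ from $W$: the log-likelihood is not quadratic, and the score is not normal. The following theorem controls both, whatever the hypotheses.

**Theorem 3.1.** *Let $\Theta_0\subseteq\widetilde\Theta\subseteq\Theta$ be arbitrary, let $\theta_0\in\Theta_0$, and suppose $m\ge2$. Then for every $t>0$,*
$$\big|P(\Lambda_n\le t)-P(W\le t)\big|\le C\,k\sqrt{\frac{\log m}{m}}\,\Big(1+\frac1{\sqrt t}\Big).\tag{3}$$
*Moreover,*
$$d_{TV}(\Lambda_n,W)\le d_{TV}(S,Z)+C\,k\sqrt{\frac{\log(ek)}m}.\tag{4}$$

We deduce this from four propositions. The first, proved in Appendix A, says that $W$ cannot concentrate away from zero.

**Proposition 3.2.** *For any sets with $0\in A\subseteq B\subseteq\mathbb R^k$ and any $t,\lambda>0$,*
$$P(t\le W\le t+\lambda)\le7k\lambda/t.$$

Both bounds of the theorem are trivial unless
$$k\varepsilon\le c_0\tag{5}$$
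for a small absolute constant $c_0$. We assume (5) in the next three propositions. In particular, $n\ge m$ is large and $\log(ek)\le\log m$.

Call $D:\mathbb R^k\to\mathbb R$ *admissible* if $D=2(F_2-F_1)$, where each $F_i$ is convex and globally Lipschitz, with $|\nabla F_i(z)|\le3|z|$ almost everywhere. The second proposition, proved in Appendix B, deals with the shape of the log-likelihood.

**Proposition 3.3.** *There is an admissible $D$ such that*
$$P(\Lambda_n\ne D(S))\le Ck\varepsilon^2,\qquad d_{TV}(D(Z),W)\le Ck\varepsilon\sqrt{\log(ek)}.$$

To pass from $S$ to $Z$ we perturb $S$ slightly. A *noise of scale $\sigma$* is a finite sum $\eta=\sum_jU_jb_j$, independent of the sample, where the $b_j$ are fixed vectors with $\sum_jb_jb_j^T\preceq\sigma^2I$. The $U_j$ are independent, each either standard normal or uniform on $[-\frac12,\frac12]$, and the normal terms together have nonsingular covariance. The noise is *smoothing* if the density $f$ of $S_{\lfloor n/6\rfloor}+\eta$ satisfies
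$$\|\partial_vf\|_1\le C|v|\qquad\text{for all }v\in\mathbb R^k,\tag{6}$$
with an absolute constant $C$. The next two propositions are proved in Appendix C.

**Proposition 3.4.** *There is a smoothing noise of scale $C\varepsilon\sqrt{\log m}$.*

**Proposition 3.5.** *If there is a smoothing noise of scale $\sigma\in[\varepsilon,1]$, then for every admissible $D$ and every $t>0$,*
$$|P(D(S)\le t)-P(W\le t)|\le C\big[k\sigma(1+t^{-1/2})+d_{TV}(D(Z),W)\big].$$

*Proof of Theorem 3.1.* Assume (5), and take $D$ from Proposition 3.3. Propositions 3.4 and 3.5 give (3). Since $d_{TV}(D(S),D(Z))\le d_{TV}(S,Z)$, Proposition 3.3 also gives (4). ∎

The constant in (3) is absolute, so the family, the hypotheses and $\theta_0$ may all vary with $n$. In particular, $\theta_0$ may approach a singularity at any speed. Inequality (4) is intended for continuous data, where it covers all events, including $\{\Lambda_n=0\}$.

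For discrete data, (3) must deteriorate as $t\to0$. For a fair coin, take $\Theta_0=\{\frac12\}\cup\{j/n:0<j<n\}$ and $\widetilde\Theta=(0,1)$. Then $P(\Lambda_n=0)\to1$, while $W>0$ almost surely.

Only Proposition 3.3 uses the exponential family. Suppose that in some other model the standardized score $X$ has mean zero and identity covariance, and satisfies (1). Put $Q_n=\operatorname{dist}(S,A)^2-\operatorname{dist}(S,B)^2$. The truncation in Appendix A and Propositions 3.4 and 3.5 give (3) for $Q_n$. By Proposition 3.2, (3) then holds for $\Lambda_n$ with the additional term $Ck\lambda/t+P(|\Lambda_n-Q_n|>\lambda)$, for any $0<\lambda\le t/2$.

## 4. Application to multinomial models

For count data, a noise adapted to the lattice replaces $\log m$ by $\log(ek)$. Both theorems of this section are proved in Appendix D.

**Theorem 4.1.** *Consider a multinomial on $k+1$ cells with smallest expected count $m$. For arbitrary hypotheses with $\theta_0\in\Theta_0\subseteq\widetilde\Theta$, and every $t>0$,*
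$$|P(\Lambda_n\le t)-P(W\le t)|\le C\,k\sqrt{\frac{\log(ek)}m}\,\Big(1+\frac1{\sqrt t}\Big).$$

The power of $m$ cannot be improved even for a fair coin with a simple null. There $\Lambda_n$ has atoms of order $n^{-1/2}$ in $[1,4]$, and $W$ has none. The dependence on $k$ is also optimal. Let $\theta_0$ be uniform, so that $m=n/(k+1)$, and define the worst-case error
$$\mathcal E(n,k)=\sup_{\theta_0\in\Theta_0\subseteq\widetilde\Theta\subseteq\Theta}\ \sup_{t\ge1}\,|P(\Lambda_n\le t)-P(W\le t)|,$$
where the first supremum is over the two hypotheses.

**Theorem 4.2.** *For all sufficiently large $k$, and $200\log(k+1)\le m\le e^{k/10}$,*
$$c\min\Big(1,k\sqrt{\frac{\log k}m}\Big)\le\mathcal E(n,k)\le C\min\Big(1,k\sqrt{\frac{\log k}m}\Big).$$
*The lower bound is attained with $\widetilde\Theta=\Theta$ and with $\Theta_0$ the union of a point and $k+1$ half-spaces of the simplex.*

Together, the two theorems locate the sample size at which the approximation becomes reliable.

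**Corollary 4.3.** *Let $k\to\infty$ with $m\ge200\log(k+1)$. Then $\mathcal E(n,k)\to0$ if and only if $n/(k^3\log k)\to\infty$.*

When $m$ is at most a fixed power of $k$, we have $\log m=O(\log k)$. In that range Theorem 4.2 shows that the general bound (3) has optimal order as well.

## 5. Application to Models T1 and T3

Take $\widetilde\Theta=\Theta$ in Example 2.2. The explicit densities in [15] are those of $\widetilde\Lambda_n$, the squared distance from $Z$ to the half-lines obtained by extending the segments of $A$ beyond the vertices of the rescaled simplex.

**Proposition 5.1.** *For models T1 and T3, and all $n\ge1$, $\phi_0\in(0,1]$ and $t>0$,*
$$|P(\Lambda_n\le t)-P(\widetilde\Lambda_n\le t)|\le\frac{C}{\sqrt{n\phi_0}}\Big(1+\frac1{\sqrt t}\Big).$$

*Proof.* The rescaled simplex $B$ contains the open ball of radius $\sqrt m$ about $0$, and the half-lines meet $B$ exactly in $A$. A point of the half-lines nearest to $Z$ has norm at most $2|Z|$. Hence $W=\widetilde\Lambda_n$ unless $|Z|\ge\sqrt m/2$, an event of probability $e^{-m/8}$. Now apply Theorem 4.1 with $k=2$ and $m=n\phi_0/3$. ∎

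The error bound is thus of order $n^{-1/2}$ at the singularity or boundary and uniformly around it. This supports the simulations of [15]. Near the vertices, the approximation remains valid as long as the expected number of discordant gene trees is large.

## 6. Discussion

Within an exponential family, singularities impose no sample size requirement of their own on $W$. A single bound covers all hypotheses, and for multinomials its order is exact in the range of Theorem 4.2. A particular hypothesis may need far less data than the worst one, as the results on simple nulls show. It would be useful to know the threshold for intermediate classes, such as convex hypotheses.

Our bounds concern $W$ at the true parameter. If $P(W>t)\le\alpha$ at every null parameter, they bound the amount by which the test $\{\Lambda_n>t\}$ can exceed level $\alpha$. They do not justify substituting an estimate for $\theta_0$, a step which is known to fail for the bootstrap at singularities and boundaries [10].

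We have not determined whether $\log m$ in (3) can always be replaced by $\log(ek)$. Nor have we found the optimal dependence on dimension for models outside exponential families.

## Appendix A. Anti-concentration

Write $\varphi$ for the standard normal density. For a function $F$, let $F^\nu$ be its convolution with a smooth probability density supported in the ball of radius $\nu\le1$.

The following lemma uses the sign of the Laplacian of a convex function in an integration by parts. Chernozhukov and Koike [7] use this device for a single convex function. Related bounds are due to Jog [13] for the distance to one set, and to Belloni, Fang and Shen [2] for differences of Gaussian maxima.

**Lemma A.1.** *Let $f$ be a smooth probability density with $\int(1+|z|)|\nabla f|<\infty$, and put $\Gamma=\int|z||\nabla f|$. Let $F$ be convex and globally Lipschitz, with $|\nabla F(z)|\le3|z|$ almost everywhere. Then for every Lipschitz $g$ with $|g|\le1$,*
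$$\limsup_{\nu\to0}\int f\,\Delta F^\nu\le3\Gamma,\qquad\Big|\int\langle\nabla g,\nabla F\rangle f\Big|\le6\Gamma.$$

*Proof.* We have $|\nabla F^\nu(z)|\le3(|z|+\nu)$ and $\int f\Delta F^\nu=-\int\langle\nabla F^\nu,\nabla f\rangle$, which gives the first claim. Since $\Delta F^\nu\ge0$,
$$\Big|\int\langle\nabla g,\nabla F^\nu\rangle f\Big|=\Big|\int g\big(f\Delta F^\nu+\langle\nabla F^\nu,\nabla f\rangle\big)\Big|\le6\Gamma+o(1).$$
Finally, $\nabla F^\nu\to\nabla F$ boundedly almost everywhere. ∎

*Proof of Proposition 3.2.* Replacing $A$ and $B$ by the closures of their intersections with $\{|a|\le R\}$ does not change $W$ when $|Z|\le R/2$. Letting $R\to\infty$, we may assume that both sets are compact.

Then $W=D(Z)$, where $D=2(F_B-F_A)$ and $F_A(z)=\max_{a\in A}(\langle z,a\rangle-|a|^2/2)$. For almost every $z$, the gradients $a=\nabla F_A(z)$ and $b=\nabla F_B(z)$ are the nearest points of $A$ and $B$. They have norm at most $2|z|$, so $D$ is admissible. Also
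$$0\le D(z)=2\langle z-a,b-a\rangle-|b-a|^2\le\langle z-\nabla F_A(z),\nabla D(z)\rangle.$$
Let $h:\mathbb R\to[0,1]$ be nondecreasing with bounded continuous derivative, and put $g=h\circ D$. Gaussian integration by parts and Lemma A.1, with $f=\varphi$ and $\Gamma=k$, give
$$\mathbb E[Wh'(W)]\le\mathbb E\big[g(Z)(|Z|^2-k)\big]-\mathbb E\langle\nabla F_A(Z),\nabla g(Z)\rangle\le7k.$$
Letting $h'$ increase to $\lambda^{-1}\mathbf 1_{(t,t+\lambda)}$ proves the claim for open intervals. Closed intervals follow by a limit. ∎

## Appendix B. The shape of the log-likelihood

We prove Proposition 3.3 by deforming the log-likelihood into a quadratic. The two constrained maxima solve the same Hamilton–Jacobi equation, so their difference solves a linear transport equation, and convexity controls the divergence of its velocity field. This mechanism comes from the $L^1$ stability theory of Hamilton–Jacobi equations; see Lin and Tadmor [14].

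### Local coordinates

Put $y=\sqrt n\operatorname{Cov}(T)^{1/2}(\beta-\beta_0)$, where $\beta_0$ is the true natural parameter. Let $M(y)=\mathbb Ee^{\langle y,X\rangle/\sqrt n}$ and $\psi=n\log M$. Then
$$\ell_n(\theta)-\ell_n(\theta_0)=\langle S,y\rangle-\psi(y),\qquad\sqrt n\,\mathcal I^{1/2}(\theta-\theta_0)=\gamma(y),$$
where $\gamma(y)=y$ for the natural parameter and $\gamma=\nabla\psi$ for the mean parameter. In both cases $\gamma$ is injective.

Let $r=c_1/\varepsilon$ with $c_1<1$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^k$. For complex $|y|\le r$, the exponent $\zeta=\langle y,X\rangle/\sqrt n$ satisfies $|\zeta|\le c_1|X|/L$. We have
$$|e^\zeta-1-\zeta|\le\tfrac12|\zeta|^2e^{|X|/L},\qquad|e^\zeta-1|\le\min(|\zeta|,c_1)\,e^{|X|/L}.$$
By (1) and the Cauchy–Schwarz inequality, each of $|M-1|$, $\sqrt n|\nabla M|$ and $\|n\nabla^2M-I\|$ is at most $ec_1$. Fix a sufficiently small absolute $c_1$. Then $\psi$ is holomorphic on this ball, and there
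$$\|\nabla^2\psi-I\|\le\tfrac14,\qquad\|\gamma'-I\|\le\tfrac14,\tag{7}$$
where $\gamma'$ is the Jacobian matrix.

### The deformation

For $0<s\le1$, put $\psi_s(y)=s^{-2}\psi(sy)$ and $\gamma_s(y)=s^{-1}\gamma(sy)$. These extend smoothly to $\psi_0(y)=|y|^2/2$ and $\gamma_0(y)=y$, and they satisfy (7). For real $|a|\le r/2$, the map $y\mapsto a+y-\gamma_s(y)$ is a contraction of the real ball $\{|y|\le2r/3\}$. Its fixed point $y_s(a)$ solves $\gamma_s(y)=a$ and is smooth in $(s,a)$.

Let $A'$ be the closure of $A\cap\{|a|\le r/2\}$, and set
$$F_A(s,z)=\max_{a\in A'}\big[\langle z,y_s(a)\rangle-\psi_s(y_s(a))\big].$$
Define $F_B$ likewise, and let $D_s=2(F_B-F_A)(s,\cdot)$. These functions are locally Lipschitz in $(s,z)$, and $F_A,F_B$ are convex and globally Lipschitz in $z$. Since $0\in A'$ and $\psi_s(y)\ge\frac38|y|^2$, every maximizer has $|y_s(a)|\le3|z|$. Thus each $D_s$ is admissible. We take $D=D_1$.

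Suppose $|z|\le r/10$. The set $\{y:\langle z,y\rangle\ge\psi(y)\}$ is convex and contains $0$. Its intersection with $\{|y|\le r\}$ lies in $\{|y|\le3r/10\}$, so the whole set does, and on it $|\gamma(y)|\le r/2$. Hence $\Lambda_n=D_1(S)$ when $|S|\le r/10$. As in Appendix A, $W=D_0(Z)$ when $|Z|\le r/10$. By Chebyshev's inequality, both exceptional events have probability at most $Ck\varepsilon^2$. It remains to prove
$$d_{TV}(D_1(Z),D_0(Z))\le Ck\varepsilon\sqrt{\log(ek)}.\tag{8}$$

Define
$$w(y)=\gamma'(y)^{-1}\gamma(y)-y,\qquad H(z,y)=\langle z-\nabla\psi(y),w(y)\rangle+2\psi(y)-\langle y,\nabla\psi(y)\rangle,$$
and $H_s(z,y)=s^{-3}H(sz,sy)$. Differentiating $\gamma_s(y_s(a))=a$ gives $\partial_sy_s=s^{-2}w(sy_s)$. Where $F_A$ is differentiable, its derivatives are those of the maximized expression at a maximizer. At such a point $\nabla F_A=y_s(a)$, and
$$\partial_sF_A=\langle z-\nabla\psi_s(y_s),\partial_sy_s\rangle-(\partial_s\psi_s)(y_s)=H_s(z,\nabla F_A).$$
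The same holds for $F_B$. With $F_u=(1-u)F_A+uF_B$, which is again convex in $z$, we obtain almost everywhere
$$\partial_sD_s=\int_0^1\big\langle\nabla_yH_s(z,\nabla F_u),\nabla D_s\big\rangle\,du.\tag{9}$$

### The velocity field

Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ for $|z|\le r/4$ and to $0$ for $|z|\ge r/2$, with $|\nabla\chi|\le C\varepsilon$.

**Lemma B.1.** *Let $y(z)$ be the gradient of a smooth convex function with bounded Hessian, and suppose $|y(z)|\le\min(3(1+|z|),2r/3)$. Then for $0<s\le1$,*
$$\int\big|\operatorname{div}\big(\chi\varphi\,\nabla_yH_s(z,y(z))\big)\big|\,dz\le Ck\varepsilon\sqrt{\log(ek)}.$$

*Proof.* For any vector field $v$,
$$|\operatorname{div}(\chi\varphi v)|\le\varphi\,\big(|\operatorname{div}v|+|\langle z,v\rangle|+C\varepsilon|v|\big)\,\mathbf 1_{|z|\le r/2}.\tag{10}$$
Let $\tau(u_1,u_2,u_3)=n^{-1/2}\mathbb E\prod_i\langle X,u_i\rangle$. The Taylor series of $\psi$ begins with $\frac12\langle y,y\rangle+\frac16\tau(y,y,y)$. That of $H$ therefore begins with the cubic
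$$P(z,y)=-\tfrac16\tau(y,y,y)-\tfrac\kappa2\tau(z-y,y,y),$$
where $\kappa=0$ for the natural parameter and $\kappa=1$ for the mean parameter. Write $H_s=P+R_s$. We treat the two parts separately.

*The remainder.* Put $\rho=\max(|z|,|y|)$. By (7), $H$ is holomorphic and bounded by $Cr^2$ for complex arguments with $\rho<r$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $Cr^2(\rho/r)^j$. Summing over $j\ge4$ gives $|R_s|\le C\varepsilon^2\rho^4$ for $\rho\le0.9r$. Cauchy's estimates on discs of radius $\rho/8$ then give, for $\rho\le2r/3$,
$$|\nabla R_s|\le C\varepsilon^2\rho^3,\qquad\|\nabla^2R_s\|\le C\varepsilon^2\rho^2.$$
Take $v=\nabla_yR_s(z,y(z))$. Since the Jacobian $y'$ is positive semidefinite,
$$|\operatorname{div}v|\le C\varepsilon^2(1+|z|^2)(k+\operatorname{div}y).$$
Integration by parts gives
$$\int(1+|z|^2)(\operatorname{div}y)\,\varphi=\int\langle y,z\rangle(|z|^2-1)\,\varphi\le Ck^2.$$
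The integral of (10) is therefore at most $Ck^2\varepsilon^2$, which is at most $Ck\varepsilon$ by (5).

*The cubic part.* By polarization, $\nabla_yP(z,y(z))$ is a linear combination, with bounded coefficients, of the fields
$$v=\tau(q,q,\cdot)=n^{-1/2}\mathbb E\big[X\langle X,q(z)\rangle^2\big],\qquad q(z)\in\{z,\ y(z),\ z+y(z)\}.$$
Each $q$ has positive semidefinite Jacobian, and $|q(z)|\le4(1+|z|)$. By (2), $|v|\le\varepsilon|q|^2$, so the last term of (10) contributes at most $Ck\varepsilon^2$. Next, $X^Tq'X\ge0$ implies
$$|\operatorname{div}v|\le n^{-1/2}\mathbb E\big[2|\langle X,q\rangle|\,X^Tq'X\big]=n^{-1/2}\mathbb E\,\partial_X\big(\langle X,q\rangle|\langle X,q\rangle|\big),$$
where $\partial_X$ differentiates with respect to $z$ in the direction $X$. Integrating by parts, we see that both $\int|\operatorname{div}v|\varphi$ and $\int|\langle z,v\rangle|\varphi$ are at most
$$n^{-1/2}\mathbb E\big[|\langle X,Z\rangle|\,\langle X,q(Z)\rangle^2\big],$$
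with $X$ and $Z$ independent.

Let $\lambda=2\sqrt{\log(ek)}$. By (2), the event $|\langle X,Z\rangle|\le\lambda|X|$ contributes at most $\lambda\varepsilon\mathbb E|q(Z)|^2\le C\lambda k\varepsilon$. By rotation invariance and the Cauchy–Schwarz inequality, its complement contributes at most
$$Cn^{-1/2}\,\mathbb E|X|^3\ \mathbb E\big[(1+|Z|^2)|Z_1|\mathbf 1_{|Z_1|>\lambda}\big]\le Ck^2\varepsilon e^{-\lambda^2/4}\le Ck\varepsilon.\qquad∎$$

Now let $h$ have bounded continuous derivative and $|h|\le1$. By (9),
$$\int\big(h(D_1)-h(D_0)\big)\chi\varphi=\int_0^1\!\!\int_0^1\!\!\int\big\langle\nabla_yH_s(z,\nabla F_u),\nabla(h\circ D_s)\big\rangle\chi\varphi\,dz\,du\,ds.$$
For fixed $s$ and $u$, the inner integral is the limit of the same integral with $F_u$ mollified in $z$. Integration by parts and Lemma B.1 bound it by $Ck\varepsilon\sqrt{\log(ek)}$. Removing $\chi$ costs at most $Ck\varepsilon^2$. Such functions $h$ determine total variation distance, so (8) and Proposition 3.3 follow. ∎

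## Appendix C. Replacing the score by a normal vector

Throughout this appendix, $\xi\sim\mathcal N(0,I_k)$ is independent of the sample.

### Proof of Proposition 3.4

We prove a slightly stronger statement, by iterating an inequality of Doeblin–Fortet type.

**Lemma C.1.** *For some $\sigma_1\le C\varepsilon\sqrt{\log m}$ and every $N\ge n/20$, the density of $S_N+\sigma_1\xi$ satisfies (6).*

*Proof.* Let $E=\{|X|\le4L\}$ and $\bar X=(X-\mathbb E[X\mid E])\mathbf 1_E$. By (1) and (2),
$$P(E^c)\le\tfrac1{16},\qquad\mathbb E[XX^T\mathbf 1_{E^c}]\preceq e^{-3}I,\qquad|\mathbb EX\mathbf 1_E|=|\mathbb EX\mathbf 1_{E^c}|\le\tfrac14.$$
Hence $\Sigma=\mathbb E\bar X\bar X^T=\mathbb EX\bar X^T\succeq(1-e^{-3}-\frac1{15})I\succeq\frac12I$. For a unit vector $u$, the variable $\omega=\langle\Sigma^{-1}u,\bar X\rangle$ vanishes off $E$ and satisfies
$$\mathbb E\omega=0,\qquad\mathbb E\omega X=u,\qquad\mathbb E\omega^2\le2.$$

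Put $\sigma_0=24\varepsilon$ and $\mathcal Q_Ng(x)=\mathbb Eg(x+S_N+\sigma_0\xi)$. We claim that for $N\ge1$, and bounded $g$ with bounded continuous gradient,
$$\|\nabla\mathcal Q_Ng\|_\infty\le\sqrt{2n/N}\,\|g\|_\infty+\tfrac14\|\nabla g\|_\infty.\tag{11}$$
Let $G=\mathcal Q_{N-1}g$. It suffices to bound $\nabla G$, since $\mathcal Q_Ng$ is an average of translates of $G$. Writing $\omega_i$ for the value of $\omega$ at $X_i$, symmetry gives
$$N\big|\mathbb E\,\omega\,G(x+X/\sqrt n)\big|=\Big|\mathbb E\Big[g(x+S_N+\sigma_0\xi)\sum_{i\le N}\omega_i\Big]\Big|\le\sqrt{2N}\,\|g\|_\infty.$$
On the other hand, $\mathbb E\omega=0$ gives
$$\sqrt n\,\mathbb E\,\omega\,G(x+X/\sqrt n)=\int_0^1\mathbb E\,\omega\big\langle X,\nabla G(x+sX/\sqrt n)\big\rangle\,ds.$$
Let $V=x+S_{N-1}+\sigma_0\xi$, independent of $X$, and let $e_v=\exp(\langle v,\xi\rangle/\sigma_0-|v|^2/2\sigma_0^2)$. Shifting the normal vector gives $\nabla G(x+v)=\mathbb E[e_v\nabla g(V)]$. The last integrand therefore equals
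$$\langle u,\nabla G(x)\rangle+\mathbb E\big[\omega\,(e_{sX/\sqrt n}-1)\,\langle X,\nabla g(V)\rangle\big].$$
On $E$ we have $\mathbb E_\xi(e_{sX/\sqrt n}-1)^2\le e^{1/36}-1\le\frac1{32}$. By independence, $\mathbb E\langle X,\nabla g(V)\rangle^2\le\|\nabla g\|_\infty^2$. The Cauchy–Schwarz inequality bounds the second term by $\frac14\|\nabla g\|_\infty$, and (11) follows.

Let $J=\lceil\log_4\sqrt m\rceil$ and $N_j=\lfloor2^{-j}n/20\rfloor$ for $1\le j\le J$. Since $2^J\le2n^{1/4}$ and $n$ is large, $N_j\ge2^{-j}n/40$. For measurable $g$ with $|g|\le1$, we have $\|\nabla\mathcal Q_0g\|_\infty\le\sqrt m$. Repeated use of (11) gives
$$\|\nabla\mathcal Q_{N_1}\cdots\mathcal Q_{N_J}\mathcal Q_0g\|_\infty\le\sum_{j=1}^J4^{1-j}\sqrt{80\cdot2^j}+4^{-J}\sqrt m\le C.$$
By duality, this is (6) for a sum of $\sum N_j\le n/20$ terms and normal noise of variance $\sigma_1^2=(J+1)\sigma_0^2$. Adding further independent terms preserves (6). ∎

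### Proof of Proposition 3.5

Let $\eta$ be the sum of three independent copies of the smoothing noise. It is a noise of scale $2\sigma$. Put $Y=S+\eta$ and let $f$ be its density. We can write $Y=Y_1+Y_2+Y_3+Y_4$ with independent summands, where the densities of $Y_1,Y_2,Y_3$ satisfy (6), and $Y_4$ consists of at least $n/2$ of the terms $X_i/\sqrt n$.

*Step 1: $d_{TV}(Y,Z)\le Ck\sigma$.* The density $f_*$ of $Y_1+Y_2+Y_3$ satisfies $\|\partial_v^3f_*\|_1\le C|v|^3$, by placing one derivative on each factor. Following Lindeberg, replace the $X_i$ in $Y_4$ one at a time by standard normal vectors. By Taylor's formula in $L^1$ and (2), each replacement costs at most
$$Cn^{-3/2}\big(\mathbb E|X|^3+\mathbb E|Z|^3\big)\le Ck\varepsilon/n$$
in total variation. Now $Y_4$ is normal with covariance at least $I/2$, and its density obeys the same third derivative bound. We may therefore replace the remaining $X_i$ at the same cost. This gives $d_{TV}(Y,Z+\eta)\le Ck\varepsilon$. Since $\mathbb E\eta=0$, a second order expansion gives $d_{TV}(Z+\eta,Z)\le C\mathbb E|\eta|^2\le Ck\sigma^2$.

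*Step 2: $\Gamma=\int|z||\nabla f|\le Ck$.* Write $f=f_1*f_2$, where $f_1$ and $f_2$ are the densities of $Y_1$ and $Y-Y_1$. Both satisfy (6). Averaging (6) over a standard normal $v$ gives $\int|\nabla f_i|\le C\sqrt k$. Second moments give $\int|z|f_i\le C\sqrt k$. Now integrate the Frobenius norm in the identity
$$z\nabla f^T=(zf_1)*\nabla f_2^T+(zf_2)*\nabla f_1^T-fI.$$

*Step 3: the effect of noise on a convex function.* Write $D=2(F_2-F_1)$, and put $\delta_i(x)=\mathbb EF_i(x+\eta)-F_i(x)\ge0$. We claim that
$$\mathbb E\,\delta_i(S)\le Ck\sigma^2.\tag{12}$$
Each coefficient $U$ of the noise satisfies $\mathbb E[Uq(U)]=\mathbb E[a(U)q'(U)]$ for smooth Lipschitz $q$. Here $a=1$ in the normal case and $a(U)=\frac12(\frac14-U^2)$ in the uniform case, so $0\le a\le1$. For $F=F_i^\nu$, convexity gives
$$\mathbb E[F(Y)-F(S)]\le\mathbb E\langle\nabla F(Y),\eta\rangle\le\sum_j\mathbb E\,\partial_{b_j}^2F(Y)\le4\sigma^2\,\mathbb E\Delta F(Y).$$
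Letting $\nu\to0$ and using Lemma A.1 and Step 2 proves (12).

*Step 4: removing the noise.* Let $b$ denote the bracket in the statement of the proposition, and put $\lambda=\sigma\sqrt t$. We may assume $\lambda\le t/2$, since otherwise $b\ge\frac12$. By Proposition 3.2 and Step 1,
$$d_{TV}(D(Y),W)\le Cb,\qquad P(|W-t|\le\lambda)\le Cb,\qquad P(|D(Y)-t|\le\lambda)\le Cb.\tag{13}$$
Let $h$ be a smooth nondecreasing function with $h'\le2/\lambda$ that rises from $0$ to $1$ on one of the intervals $[t-\lambda,t]$ and $[t,t+\lambda]$. Put $g=h\circ D$ and $\bar g(x)=\mathbb Eg(x+\eta)$.

Fix $x$, choose subgradients $v_i$ of $F_i$ at $x$, and let $\tilde g=h(D(x)+2\langle v_2-v_1,\eta\rangle)$. The variable $F_i(x+\eta)-F_i(x)-\langle v_i,\eta\rangle$ is nonnegative with mean $\delta_i(x)$. Hence
$$\mathbb E|\tilde g-g(x+\eta)|\le4\big(\delta_1(x)+\delta_2(x)\big)/\lambda.$$
Since $\eta$ is symmetric and $h$ is monotone, $g(x)$ is a median of $\tilde g$. A median minimizes mean absolute deviation, so $\mathbb E|\tilde g-g(x)|\le\mathbb E|\tilde g-\bar g(x)|$. Two applications of the triangle inequality give
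$$|g(x)-\bar g(x)|\le\mathbb E|g(x+\eta)-\bar g(x)|+8\big(\delta_1(x)+\delta_2(x)\big)/\lambda.$$

The Maurey–Pisier inequality [17] states that $\mathbb E|q(G)-\mathbb Eq(G)|\le\sqrt{\pi/2}\,\mathbb E|\nabla q(G)|$ for Lipschitz $q$ and a standard normal vector $G$ of any dimension. Each $U_j$ is distributed as a $1$-Lipschitz function of a standard normal variable. The first term on the right is therefore at most $C\sigma\mathbb E|\nabla g(x+\eta)|$. Averaging over $x=S$ and using (12),
$$|\mathbb Eg(S)-\mathbb Eg(Y)|\le C\sigma\,\mathbb E|\nabla g(Y)|+Ck\sigma^2/\lambda.$$
By the Cauchy–Schwarz inequality, (13), Lemma A.1 and Step 2,
$$\big(\mathbb E|\nabla g(Y)|\big)^2\le\mathbb Eh'(D(Y))\cdot\mathbb E\langle\nabla g(Y),\nabla D(Y)\rangle\le Cbk/\lambda.$$
Since $k\sigma^2/\lambda=k\sigma/\sqrt t\le b$, we conclude that $|\mathbb Eg(S)-\mathbb Eg(Y)|\le Cb$. By (13), $|\mathbb Eh(D(S))-\mathbb Eh(W)|\le Cb$. The two choices of $h$ bracket $\mathbf 1_{(t,\infty)}$, so the middle bound of (13) completes the proof. ∎

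## Appendix D. Multinomial models

Put $K=k+1$ and $m_j=np_j$. Up to an isometry, the rescaled coordinates of a distribution $q$ are $a_j=n(q_j-p_j)/\sqrt{m_j}$. They lie in the hyperplane $\sum_j\sqrt{p_j}\,a_j=0$ of $\mathbb R^K$, in which the rescaled simplex is $\{a:a_j>-\sqrt{m_j}\text{ for all }j\}$. The vector $S$ is the image of the empirical distribution.

### Proof of Theorem 4.1

Assume (5). By Propositions 3.3 and 3.5, it suffices to find a smoothing noise of scale $C\varepsilon\sqrt{\log(ek)}$. If $m<k^8$, Proposition 3.4 provides one. For $m\ge k^8$ we add uniform noise to the counts, a device used by Carter [3].

Order the cells so that $p_1\le\dots\le p_K$, and put $b_j=e_j/\sqrt{m_j}-e_{j+1}/\sqrt{m_{j+1}}$ for $j\le k$. Then $\sum_jb_jb_j^T\preceq4\varepsilon^2I$. Let $\eta_1,\eta_2$ be independent copies of $\sum_jU_jb_j$ with uniform $U_j$. The noise $\eta=\eta_1+\eta_2+\varepsilon\xi$ has scale $3\varepsilon$, and we show that it is smoothing.

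Let $N\ge n/20$. Adding $b_j$ to $S_N$ moves one count from cell $j+1$ to cell $j$. Condition on the counts in the other cells, and let $R$ be the total in these two. The count in cell $j$ is then binomial with parameters $R$ and $\pi=p_j/(p_j+p_{j+1})\le\frac12$. By unimodality, the total variation distance between this law and its unit shift is its largest atom, which is at most $C(\pi(1+R))^{-1/2}$. Since $\mathbb E(1+R)^{-1}\le1/(N(p_j+p_{j+1}))$,
$$d_{TV}(S_N,S_N+b_j)\le Cm_j^{-1/2}.$$
The derivative along $b_j$ of the law of $U_jb_j$ is a difference of two unit point masses, separated by $b_j$. So the derivative along $b_j$ of the law of $S_N+\eta_1$ is a measure of norm at most $Cm_j^{-1/2}$.

Any $v$ in the hyperplane equals $\sum_jc_jb_j$, where $c_j=\sum_{i\le j}\sqrt{m_i}\,v_i$, and thus $|c_j|\le\sqrt{km_j}\,|v|$. The derivative along $v$ of the law of $S_N+\eta_1$ therefore has norm at most $Ck^{3/2}|v|$.

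Split the terms of $S_{\lfloor n/6\rfloor}$ into three groups of size at least $n/20$, and let $f$ be the density of $S_{\lfloor n/6\rfloor}+\eta$. Pairing the first two groups with $\eta_1$ and $\eta_2$ gives $\|\partial_v\partial_wf\|_1\le Ck^3|v||w|$. Let $\tilde f$ be the convolution of $f$ with $\mathcal N(0,\sigma_1^2I)$. By Lemma C.1, applied to the third group, $\tilde f$ satisfies (6). Finally,
$$\|\partial_vf-\partial_v\tilde f\|_1\le Ck^{7/2}\sigma_1|v|\le Cm^{-1/16}\sqrt{\log m}\,|v|\le C|v|.$$
Thus $f$ satisfies (6). ∎

### Proof of Theorem 4.2

The upper bound is Theorem 4.1. For the lower bound we construct two tests that use the same cutoff for the largest cell count, while $W$ assigns them different cutoffs.

Let $p=1/K$, $\rho=\frac18\min(1,\sqrt{K/m})$ and $\pi_i=p(1+i\rho)$ for $i=1,2$. Take $\widetilde\Theta=\Theta$ and
$$\Theta_0^{(i)}=\{\theta_0\}\cup\{q\in\Theta:\max_jq_j\ge\pi_i\},$$
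with corresponding variables $\Lambda^{(i)}$ and $W^{(i)}$.

*The normal approximation.* Write $Z_j=g_j-\bar g$, where $g_1,\dots,g_K$ are independent standard normal variables with average $\bar g$. The variables $V_j=Z_j/\sqrt{1-p}$ are standard normal with correlations $-1/k$. Let $V^*=\max_jV_j\ge0$. The rescaled half-space $\{q_j\ge\pi_i\}$ is at distance $d_i=i\rho\sqrt{m/(1-p)}$ from the origin, and at distance $(d_i-V_j)_+$ from $Z$. Note that $d_2^2\le k/4$.

Outside an event of probability at most $Ke^{-m/8}$, every $Z_j$ exceeds $-\sqrt m/2$. Projection onto the nearest half-space lowers each coordinate by at most $d_2p/\sqrt{1-p}\le\sqrt m/2$. Both $Z$ and its projection then lie in the rescaled simplex, and so
$$W^{(i)}=\min\big(|Z|^2,\ (d_i-V^*)_+^2\big).\tag{14}$$

Let $G$ be the distribution function of $V^*$, and $u_1$ its median. Since $\bar g\to0$ in probability, $u_1\sim\sqrt{2\log K}$. We use the conditional formula for the density of a Gaussian maximum, as in [6]. The variables $V_j+V_1/k$, $j\ge2$, are independent of $V_1$, so for $u>0$,
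$$G'(u)=K\varphi(u)\,P\big(V_j+V_1/k\le u+u/k\text{ for all }j\ge2\big)\ge K\varphi(u)G(u).$$
Also $K\varphi(u)\ge Ku\,P(V_1>u)\ge u(1-G(u))$. Hence $\log(G/(1-G))$ has derivative at least $u$, and for $\delta>0$,
$$P(u_1\le V^*<u_1+\delta)\ge c\min\big(1,\delta\sqrt{\log K}\big).\tag{15}$$

*The likelihood ratio statistic.* Put $v(y)=y(1-y)$. For $0\le x\le\pi\le\frac12$, define $R(x,\pi)\ge0$ by
$$R(x,\pi)^2=2n\Big(x\log\frac x\pi+(1-x)\log\frac{1-x}{1-\pi}\Big)=2n\int_x^\pi\frac{y-x}{v(y)}\,dy,$$
and put $R(x,\pi)=0$ for $x>\pi$. Let $\hat p^*$ be the largest relative frequency, and $\Lambda^{(0)}$ the statistic for the simple null $\{\theta_0\}$. By the chain rule for Kullback–Leibler divergence,
$$\Lambda^{(i)}=\min\big(\Lambda^{(0)},\ R(\hat p^*,\pi_i)^2\big).$$

Since $m\ge200\log K$, we have $d_1\ge u_1+1$ for large $k$. On $[0,\pi_1]$, the function $R(\cdot,\pi_1)$ decreases strictly and continuously from $R(0,\pi_1)\ge\sqrt{2m}>d_1$ to $0$. Choose $x\in(0,\pi_1)$ with $R(x,\pi_1)=d_1-u_1$, and set
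$$t_i=R(x,\pi_i)^2,\qquad u_2=d_2-\sqrt{t_2}.$$
Then $1\le t_1\le t_2$, and $\{\Lambda^{(i)}\le t_i\}=\{\Lambda^{(0)}\le t_i\}\cup\{\hat p^*\ge x\}$. Consequently,
$$P(\Lambda^{(1)}\le t_1)\le P(\Lambda^{(2)}\le t_2).\tag{16}$$

*Comparing the cutoffs.* Since $v$ increases on $[0,\frac12]$, we have $R(x,\pi)\ge\sqrt n(\pi-x)/\sqrt{v(\pi)}$. Therefore
$$\partial_\pi R(x,\pi)=\frac{n(\pi-x)}{v(\pi)R(x,\pi)}\le\sqrt{\frac n{v(\pi)}}.$$
Moreover, $d_2-d_1=\sqrt n(\pi_2-\pi_1)/\sqrt{v(p)}$, and $v(\pi_1)/v(p)=(1+\rho)(1-\rho/k)\ge1+\rho/2$. It follows that
$$u_2-u_1\ge\sqrt n\,p\rho\Big(\frac1{\sqrt{v(p)}}-\frac1{\sqrt{v(\pi_1)}}\Big)\ge\frac{\rho^2\sqrt m}5=\frac1{320}\min\Big(\sqrt m,\frac K{\sqrt m}\Big).$$
In particular $u_2>0$, so $t_2\le d_2^2\le k/4$. The Chernoff bound for $\chi^2_k$ gives $P(|Z|^2\le t_2)\le e^{-k/4}$.

By (14) and (15),
$$\begin{aligned}P(W^{(1)}\le t_1)-P(W^{(2)}\le t_2)&\ge P(u_1\le V^*<u_2)-e^{-k/4}-2Ke^{-m/8}\\&\ge c\min\Big(1,K\sqrt{\frac{\log K}m}\Big)-e^{-k/4}-2Ke^{-m/8}.\end{aligned}$$
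If $m\le K$, the minimum equals $1$ and the subtracted terms tend to zero. If $K\le m\le e^{k/10}$, the minimum is at least $e^{-k/20}$ and the subtracted terms are $o(e^{-k/20})$. For large $k$ they can thus be absorbed into $c$. In view of (16), for at least one $i\in\{1,2\}$,
$$\big|P(\Lambda^{(i)}\le t_i)-P(W^{(i)}\le t_i)\big|\ge c\min\Big(1,k\sqrt{\frac{\log k}m}\Big).\qquad∎$$
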